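# Faster Approximation of Hedge Connectivity by Branching Contractions and Bundled Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The hedge connectivity of a graph whose edges are grouped into hedges is the least weight of a set of hedges whose removal disconnects it. Ghaffari, Karger, and Panigrahi gave a randomized $(1+\epsilon)$-approximation for this problem that runs in $n^{O(\log(1/\epsilon))}$ time. For every $\epsilon\in(0,1]$, we give a Monte Carlo $(1+\epsilon)$-approximation that runs in
$$\tilde O\big(\epsilon^{-3}M+\epsilon^{-5}\,n^{\log_2(1+1/\epsilon)}\big)$$
time on weighted hedge graphs with $n$ vertices and total size $M$. In particular, a 2-approximation takes near-linear time. We then show that the exponent is conditionally optimal up to a lower-order term. Under the randomized Strong Exponential Time Hypothesis, for every fixed $\epsilon\le 2^{-11}$, it cannot be reduced to $\log_2(1/\epsilon)-2\log_2\log_2(1/\epsilon)-3$. Under the randomized Exponential Time Hypothesis, the problem has no efficient polynomial-time approximation scheme.

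## 1 Introduction

In this paper, we study how quickly *hedge connectivity* can be approximated. A hedge graph is an undirected multigraph on $n$ vertices whose edges are divided into weighted groups, called *hedges*. A hedge models a set of links that fail together. It crosses a cut if any of its edges does, and the *value* of the cut is the total weight of the hedges that cross it. The hedge connectivity $k$ is the least value of a cut. A cut of value at most $\alpha k$ is called $\alpha$-minimum. We write $M$ for the size of the input.

Ghaffari, Karger, and Panigrahi [8] showed that random contraction finds a $(1+\epsilon)$-minimum cut in $n^{O(\log(1/\epsilon))}$ time. To our knowledge, this has remained the best bound stated for general hedge graphs. Their analysis, which does not try to optimize constants, calls for about $n^{11.2+5.2\log_2(1+1/\epsilon)}$ runs of a contraction process. Two questions remain. Is a constant approximation possible in near-linear time, as it is for graphs and hypergraphs? And how must the exponent grow as $\epsilon$ decreases, if it must grow at all?

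Our main result (Theorem 3.1) is a Monte Carlo algorithm that, for any $\epsilon\in(0,1]$ and any positive weights, finds a $(1+\epsilon)$-minimum cut in time
$$\tilde O\big(\epsilon^{-3}M+\epsilon^{-5}\,n^{\log_2(1+1/\epsilon)}\big).$$
Here $\tilde O$ hides a fixed power of $\log(M/\epsilon)$, which we have not optimized. There is no hidden constant in the exponent of $n$. A 2-approximation thus takes $\tilde O(M)$ time, a $3/2$-approximation takes $\tilde O(M+n^{1.585})$ time, and a $4/3$-approximation takes $\tilde O(M+n^2)$ time. We know of no earlier near-linear time algorithm with any constant ratio for general hedge graphs.

The algorithm has two parts. The first is a branching contraction process that treats all hedges alike, whatever their size, and stops when it sees a vertex of small degree. One convexity inequality shows that perfect matchings are its worst case, and this gives the exponent. The second part is a sampling step that makes each contraction cheap. Sampling is delicate in hedge graphs, because an expensive cut can be cheap in the sample [8]. We replace the input by a small number of *bundles*, each a union of randomly chosen hedges. Every cut that the contraction process can return is determined by a tiny fraction of the bundles, so the remaining bundles give an independent estimate of its value.

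We also prove that the exponent is nearly the right one (Theorem 4.1). Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, fix $\epsilon\le 2^{-11}$, and let $\ell=\log_2(1/\epsilon)$. Then no $(1+\epsilon)$-approximation runs in $O(M^{\ell-2\log_2\ell-3})$ time, even for unweighted hedge graphs. Under this hypothesis, the best exponent is therefore $(1+o(1))\log_2(1/\epsilon)$ as $\epsilon\to0$. The two bounds still differ by an additive $O(\log\log(1/\epsilon))$, and we leave that gap open.

Under the weaker randomized Exponential Time Hypothesis (ETH), the same reduction excludes an approximation scheme with running time $f(\epsilon)M^{O(1)}$. It also excludes an exact algorithm for unweighted hedge graphs with running time $2^{o(k)}M^{O(1)}$, which answers a question of Fomin et al. [6].

**1.1 Related Work.** Random contraction is due to Karger [12], and its recursive form to Karger and Stein [13]. After [8], Chandrasekaran, Xu, and Yu [4] extended the technique to multiway hedge cuts. They also gave a randomized polynomial-time exact algorithm for hedges with a bounded number of components. Fomin et al. [6] solved the unweighted problem exactly in randomized time $\binom{O(\log n)+k}{k}M^{O(1)}$. Chandrasekaran, Chekuri, and Zhu [3] recently recovered the min-cut algorithms of these papers in a common polymatroid framework, again with exponent $O(\log(1/\epsilon))$ for the approximation scheme.

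Our process belongs to the family of branching contractions that Fox, Panigrahi, and Zhang [7] introduced for exact cuts in hypergraphs. The alternative between returning a low-degree vertex and contracting goes back to Matula's linear-time $(2+\epsilon)$-approximation for graphs [15], which Chekuri and Xu [5] extended to hypergraphs. Chandrasekaran, Chekuri, and Zhu [2] combine a degree test with branching, and obtain an exact quasi-polynomial algorithm for hedge graphs. The new point in our analysis is how a slack of $1+\epsilon$ in the degree test translates into an exponent.

Uniform sampling preserves the value of the hedge connectivity, though not the value of every cut [8]. Chandrasekaran et al. [1] construct, in polynomial time, sparsifiers with $O(n\log n/\epsilon^2)$ hedges that do preserve every cut. Their total size can be quadratic in $n$, which is too large for our purposes. A single bundle resembles a phase of independent contractions in [8, 6]. Our analysis of bundles is a sample compression argument in the sense of Littlestone and Warmuth [14].

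The closest lower bound is that of Jaffke et al. [11]. They showed that, under ETH, the exact problem with $m$ hedges cannot be solved in $(nm)^{o(\log n/(\log\log n)^2)}$ time. We borrow their idea of arranging hedges in groups, so that two hedges from one group connect the whole graph through repeated shifts. In our construction all groups share one counter, so each group essentially only doubles the number of vertices. An erasure code then creates a constant gap.

**Roadmap.** Section 2 presents the contraction process for unweighted hedge graphs with few hedges. Section 3 introduces bundles and derives the approximation scheme. Section 4 contains the lower bound.

## 2 Branching Contraction for Hedge Connectivity

In this section, we give a contraction algorithm whose running time is good when the number of hedges is small. We begin with notation for the whole paper.

Let $G=(V,E)$ be a hedge graph with $n\ge2$ vertices and $m$ hedges. As in [8], we describe a hedge by its *components*, which are disjoint vertex sets of size at least 2. Its *cardinality* $|e|$ is the number of vertices in these components. Empty and repeated hedges are allowed. The input size is $M=n+m+\sum_e|e|$.

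A *cut* is a set $S$ with $\emptyset\ne S\subsetneq V$. A hedge crosses $S$ if one of its components meets both $S$ and $V\setminus S$. Hedge $e$ has weight $w_e>0$, and $w(S)$ is the value of $S$. The *degree* of a vertex is the number of hedges that contain it. Operations on weights and tosses of biased coins take unit time.

To contract a hedge $e$, we merge each of its components into a vertex. This removes at least $|e|/2$ vertices. In every hedge, components that now overlap are united and singletons are dropped. We keep hedges that become empty, so the number of hedges never changes. Each vertex of a contracted graph stands for a set of original vertices, and its degree is the number of hedges crossing that set.

For $\epsilon\in(0,1]$, let
$$c=c(\epsilon)=\log_2(1+1/\epsilon)\ \ge 1 .$$

**2.1 The Algorithm.** The input is an unweighted hedge graph $H$ with $n$ vertices and $N$ hedges, and an integer budget $b$ with $1\le b\le N/2$. If some cut is crossed by at most $b$ hedges, we want to find one that is crossed by fewer than $(1+\epsilon)b$. The recursion is limited to an integer depth $D$ satisfying
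$$n(D+1)\le\exp\Big(\frac{\epsilon bD}{2N}\Big).\tag{2.1}$$
A *run* of the algorithm is the call **Branch**$(H,0)$ in Figure 1.

> **The Branching Algorithm for Hedge Graphs**
>
> **Branch**$(H',i)$:
>
> 1. If $H'$ has one vertex, return.
> 2. If a vertex of $H'$ has degree less than $(1+\epsilon)b$, output the set of original vertices that it stands for, and end the whole run.
> 3. If $i=D$, return.
> 4. For each of the $N$ hedges $e$, independently with probability $1/(N-b)$, call **Branch**$(H'/e,\ i+1)$.

*Figure 1: The branching algorithm. Here $H'/e$ is $H'$ with $e$ contracted.*

Call a cut of $H$ *$D$-generated* if it is a connected component, possibly a single vertex, of $(V,J)$ for some set $J$ of at most $D$ hedges. Every output of the algorithm is $D$-generated. Section 3 depends on this property.

**2.2 The Analysis.** To see where the exponent comes from, suppose that every hedge is a perfect matching at every stage. All degrees then equal $N$, so the algorithm branches only if $N\ge(1+\epsilon)b$. A call has $N/(N-b)\le1+1/\epsilon$ children in expectation, each with half as many vertices. This gives at most $(1+1/\epsilon)^{\log_2n}=n^c$ expected calls at the last level. The following fact lets us show that no mixture of cardinalities is worse.

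**Fact 2.1.** *For all $x\in[0,1]$, we have $(1-x/2)^c\le1-x/(1+\epsilon)$.*

*Proof.* The left side is convex since $c\ge1$, and the right side is linear. They agree at $x=0$. They also agree at $x=1$, because $2^{-c}=\epsilon/(1+\epsilon)$. ∎

**Lemma 2.1.** *Let $H'$ have $n'$ vertices and $N$ hedges, with all degrees at least $(1+\epsilon)b$. Let $n'_e$ be the number of vertices of $H'/e$. Then:*

*(a) $\displaystyle\frac1{N-b}\sum_e (n'_e)^c\le (n')^c$.*

*(b) For every set $U$ of $N-b$ hedges, $\displaystyle\frac1{N-b}\sum_{e\in U}n'_e\le\Big(1-\frac{\epsilon b}{2N}\Big)n'$.*

*Proof.* Put $x_e=|e|/n'\in[0,1]$, so that $n'_e/n'\le1-x_e/2$. The sum $\sum_ex_e$ is the average degree, which is at least $(1+\epsilon)b$. By Fact 2.1,
$$\sum_e\Big(\frac{n'_e}{n'}\Big)^c\le N-\frac{\sum_ex_e}{1+\epsilon}\le N-b .$$
This is (a). The $b$ hedges outside $U$ contribute at most $b$ to $\sum_e x_e$, so $\sum_{e\in U}x_e\ge\epsilon b$. Therefore
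$$\sum_{e\in U}\frac{n'_e}{n'}\le N-b-\frac{\epsilon b}2\le(N-b)\Big(1-\frac{\epsilon b}{2N}\Big),$$
which is (b). ∎

We index the possible calls by sequences $\sigma$ of at most $D$ hedges, with repetition allowed. Let $H_\sigma$ be the result of contracting $\sigma$ in $H$, and let $n_\sigma$ be its number of vertices. For the analysis, we toss in advance one coin for each nonempty sequence, with heads probability $1/(N-b)$.

- A sequence is *chosen* if the coins of all its nonempty prefixes are heads. A sequence of length $i$ is chosen with probability $(N-b)^{-i}$.
- A sequence is *heavy* if all degrees in $H_\tau$ are at least $(1+\epsilon)b$ for each of its prefixes $\tau$, including the empty prefix and the sequence itself. This does not depend on the coins, and it implies $n_\sigma\ge2$.

The call on $\sigma$ is made exactly when $\sigma$ is chosen, all its proper prefixes are heavy, and the run has not already ended.

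**Running Time.** Part (a) of Lemma 2.1 bounds the work at each depth.

**Lemma 2.2.** *The expected time of a run is $O(NDn^c)$.*

*Proof.* A hedge of $H_\sigma$ occupies $O(n_\sigma)$ words, so degrees and coin tosses take $O(Nn_\sigma)$ time. To form $H_\sigma/e$, we replace each component of each hedge by a path, relabel the vertices, and recompute that hedge's components. This takes $O(Nn_\sigma)$ time per child. The expected number of children is at most $N/(N-b)\le2$. So, given that $\sigma$ is chosen, its call does $O(Nn_\sigma)$ expected work outside its recursive calls.

Let $\Phi_i=(N-b)^{-i}\sum_\sigma n_\sigma^c$, where the sum is over sequences of length $i$ whose proper prefixes are heavy. Then $\Phi_0=n^c$, and Lemma 2.1(a) gives $\Phi_{i+1}\le\Phi_i$. Since $n_\sigma\le n_\sigma^c$, the expected work at depth $i$ is $O(N\Phi_i)=O(Nn^c)$. There are $D+1$ depths, and (2.1) forces $D\ge1$. Finally, the output set is recovered from the vertex maps on the recursion stack in $O(Dn)$ time. ∎

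**Success Probability.** The branches that avoid a fixed cut form a critical branching process, which has a fair chance of reaching depth $D$. Part (b) of Lemma 2.1 shows that such a branch is unlikely to stay heavy for that long.

**Lemma 2.3.** *If some cut of $H$ is crossed by at most $b$ hedges, then a run outputs a cut with probability at least $1/(2(D+1))$.*

*Proof.* Fix such a cut, and a set $U$ of exactly $N-b$ hedges that do not cross it. Contracting hedges of $U$ always leaves at least two vertices.

Let $Z_i$ be the number of chosen sequences in $U^i$, so $Z_0=1$. Given $Z_i$, the variable $Z_{i+1}$ is binomial with mean $Z_i$ and variance at most $Z_i$. Hence $\mathbb E Z_i=1$ and $\mathbb EZ_{i+1}^2\le\mathbb EZ_i^2+1$. By the Cauchy–Schwarz inequality,
$$\Pr[Z_D>0]\ge\frac{(\mathbb EZ_D)^2}{\mathbb EZ_D^2}\ge\frac1{D+1}.$$

Let $\Psi_i=(N-b)^{-i}\sum_\sigma n_\sigma$, where the sum is over heavy sequences in $U^i$. Lemma 2.1(b) and (2.1) give
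$$\Psi_D\le n\Big(1-\frac{\epsilon b}{2N}\Big)^D\le\frac1{D+1}.$$
Heavy sequences have $n_\sigma\ge2$. So the probability that some heavy sequence in $U^D$ is chosen is at most $\Psi_D/2\le1/(2(D+1))$.

It follows that, with probability at least $1/(2(D+1))$, some sequence in $U^D$ is chosen and is not heavy. Let $\tau$ be its shortest prefix that is not heavy. Unless the run has already output a cut, it makes the call on $\tau$. The graph $H_\tau$ has at least two vertices and a vertex of degree below $(1+\epsilon)b$, so this call outputs a cut. ∎

Now make $6(D+1)$ independent runs, and give up once the total time exceeds eight times the bound on its expectation. Under the hypothesis of Lemma 2.3, all runs fail with probability at most $\exp(-3)<1/8$. By Markov's inequality, the time limit is exceeded with probability at most $1/8$. This proves the following theorem.

**Theorem 2.1.** *Let $H$ be an unweighted hedge graph with $n$ vertices and $N$ hedges. Let $\epsilon\in(0,1]$, and let the integers $b$ and $D$ satisfy $1\le b\le N/2$ and (2.1). There is an $O(ND^2n^{c(\epsilon)})$-time algorithm that either fails or returns a $D$-generated cut crossed by fewer than $(1+\epsilon)b$ hedges. If some cut is crossed by at most $b$ hedges, it fails with probability at most $1/4$.*

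## 3 Bundled Sampling in Hedge Graphs

In this section, we reduce a weighted hedge graph $G$ to an unweighted one for which $N$ and $D$ are polynomial in $\log n$ and $1/\epsilon$. The reduction uses up part of the error budget. Losing a constant fraction of $\epsilon$ would change the exponent, but we can afford to lose a fraction of order $1/\log n$. Let
$$L=\lceil\log_2n\rceil,\qquad \epsilon^-=\epsilon\Big(1-\frac1{2L}\Big).$$

**Fact 3.1.** *We have $\epsilon^-\ge\epsilon/2$ and $n^{c(\epsilon^-)}\le2n^{c(\epsilon)}$.*

*Proof.* The first claim holds since $L\ge1$. For the second, write $n^{c(\epsilon)}=(1+1/\epsilon)^{\log_2n}$. Replacing $\epsilon$ by $\epsilon^-$ multiplies this by at most $(1-1/(2L))^{-L}\le2$. ∎

**3.1 Bundles.** Let $\kappa>0$ be a guess for the hedge connectivity $k$, and put $\theta=1/(14L)$. To form a *bundle*, we select each hedge $e$ of $G$ independently with probability $1-(1-\theta)^{w_e/\kappa}$. The bundle is the single hedge whose components are the non-singleton connected components of the selected hedges. It can be computed in $O(M)$ time, and it occupies $O(n)$ words however many hedges were selected.

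A bundle crosses a cut exactly when one of its selected hedges does. Therefore
$$\Pr[\text{the bundle crosses }S]=1-(1-\theta)^{w(S)/\kappa}.\tag{3.1}$$

Put $\xi=\epsilon\theta^2$, and note that $\epsilon^-\theta=\epsilon\theta-7\xi$. We set three more parameters.

- $D$ is the least positive integer with $n(D+1)\le\exp(\epsilon\theta D/4)$.
- $N$ is the least integer with $\xi N\ge D$ and $n(N+1)^D\exp(-2\xi^2N)\le1/8$.
- $b=\lceil(\theta+\xi)N\rceil$.

With $\Lambda=\log_2(2n/\epsilon)$, we have $\theta=\Omega(1/\Lambda)$ and $\xi=\Omega(\epsilon/\Lambda^2)$. Hence
$$D=O(\Lambda^2/\epsilon),\qquad N=O(D\Lambda/\xi^2)=O(\Lambda^7/\epsilon^3).\tag{3.2}$$
Since $\xi N\ge1$, we also have
$$\theta N\le b\le(\theta+2\xi)N\le N/2.\tag{3.3}$$

Let $H$ be the unweighted hedge graph on $V$ that consists of $N$ independent bundles. We do not claim that $H$ approximates every cut of $G$. The next lemma controls only the cuts that the algorithm of Section 2 can return.

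**Lemma 3.1.** *Suppose $k\le\kappa$. With probability at least $3/4$, both of the following hold.*

*(a) Some cut is crossed by at most $b$ bundles.*

*(b) Every $D$-generated cut $S$ of $H$ with $w(S)>(1+\epsilon)\kappa$ is crossed by at least $(1+\epsilon^-)b$ bundles.*

*Proof.* We use Hoeffding's inequality [9]. It says that a sum of at most $N$ independent 0–1 variables deviates from its mean by $\xi N$ or more in a given direction with probability at most $\exp(-2\xi^2N)$.

By (3.1), a fixed minimum cut of $G$ is crossed by each bundle with probability at most $\theta$. So (a) fails with probability at most $\exp(-2\xi^2N)\le1/8$.

For (b), fix a set $J$ of at most $D$ bundle indices, and condition on the bundles with these indices. They determine at most $n$ connected components. Let $S$ be one of these that is a cut with $w(S)>(1+\epsilon)\kappa$. The other bundles are independent of the conditioning. Since $(1-\theta)^\epsilon\le1-\epsilon\theta$, each of them crosses $S$ with probability at least
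$$1-(1-\theta)(1-\epsilon\theta)=\theta+\epsilon\theta-\xi .$$
As $D\le\xi N$, the expected number of them that cross $S$ is at least
$$(N-D)(\theta+\epsilon\theta-\xi)\ge(\theta+\epsilon\theta-2\xi)N .$$
Except with probability $\exp(-2\xi^2N)$, the actual number is at least
$$(\theta+\epsilon\theta-3\xi)N=(\theta+\epsilon^-\theta+4\xi)N\ge(1+\epsilon^-)(\theta+2\xi)N\ge(1+\epsilon^-)b .$$
Take a union bound over the at most $n$ components, remove the conditioning, and take a union bound over the at most $(N+1)^D$ sets $J$. By the choice of $N$, (b) fails with probability at most $1/8$. ∎

**3.2 The Approximation Scheme.** We first obtain a test for a single guess $\kappa$, and then search over guesses.

**Lemma 3.2.** *Given $G$, $\kappa>0$, and $\epsilon\in(0,1]$, there is an algorithm with running time $\tilde O(\epsilon^{-3}M+\epsilon^{-5}n^{c(\epsilon)})$ that either fails or returns a cut of value at most $(1+\epsilon)\kappa$. If $k\le\kappa$, it fails with probability at most $1/2$.*

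*Proof.* Build $H$ and apply Theorem 2.1 with parameters $\epsilon^-$, $b$, and $D$. Its hypotheses hold by (3.3) and the choice of $D$, because $\epsilon^-b/(2N)\ge\epsilon\theta/4$. If a cut $S$ is returned, compute $w(S)$ in $G$. Return $S$ if $w(S)\le(1+\epsilon)\kappa$, and fail otherwise.

The time is $O(NM+ND^2n^{c(\epsilon^-)})$. This is within the claimed bound by (3.2) and Fact 3.1.

Suppose $k\le\kappa$. With probability at least $1/2$, both parts of Lemma 3.1 hold and the algorithm of Theorem 2.1 returns a cut. That cut is $D$-generated and is crossed by fewer than $(1+\epsilon^-)b$ bundles. By Lemma 3.1(b), it passes the final check. ∎

We can now prove the main theorem.

**Theorem 3.1.** *For any $\epsilon\in(0,1]$, there is a randomized algorithm that finds a $(1+\epsilon)$-minimum cut of a weighted hedge graph with high probability in time*
$$\tilde O\big(\epsilon^{-3}M+\epsilon^{-5}\,n^{\log_2(1+1/\epsilon)}\big).$$
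*In particular, it finds a 2-minimum cut in $\tilde O(M)$ time.*

*Proof.* If $G$ is disconnected, return a connected component. Otherwise, find in $\tilde O(M)$ time the largest weight $w^*$ such that the hedges of weight at least $w^*$ connect $V$. One of these hedges crosses every cut, so $k\ge w^*$. The hedges of weight greater than $w^*$ do not connect $V$, and any of their connected components is a cut of value at most $mw^*$.

Let $\delta=\epsilon/(4L)$ and $\kappa_j=w^*(1+\delta)^j$. We maintain integers $i<j$ such that $\kappa_i<k$ and we hold a cut of value at most $(1+\epsilon^-)\kappa_j$. Initially $i=-1$ and $j=\lceil\log_{1+\delta}m\rceil$.

While $j>i+1$, let $j'=\lfloor(i+j)/2\rfloor$, and run the test of Lemma 3.2 with parameters $\kappa_{j'}$ and $\epsilon^-$ independently $\Theta(\log(M/\epsilon))$ times. If some test returns a cut, keep it and set $j=j'$. Otherwise set $i=j'$. Only the second update can break the invariant, and it does so with probability at most $(M/\epsilon)^{-C}$, for a constant $C$ of our choice.

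After $O(\log(M/\epsilon))$ steps we have $j=i+1$. With high probability, the cut we hold then has value at most
$$(1+\epsilon^-)(1+\delta)\kappa_i<(1+\epsilon^-+2\delta)k=(1+\epsilon)k .$$
The running time follows from Lemma 3.2 and Fact 3.1. ∎

For unweighted hedge graphs, we can instead try $\kappa=1,2,\dots$ in turn. For each $\kappa$, run the test $\Theta(\log M)$ times with error parameter $(1/\kappa)^-$, and stop at the first cut returned. Such a cut has value below $\kappa+1$, and hence at most $\kappa$. With high probability, we stop at $\kappa=k$.

**Corollary 3.1.** *With high probability, a minimum cut of a connected unweighted hedge graph can be found in $\tilde O(k^4M+k^6n^{\log_2(k+1)})$ time.*

This sharpens the exact $n^{O(\log k)}$ bound of [8]. It does not subsume the bound of [6], which is polynomial for $k=O(\log n)$.

## 4 A Lower Bound for Approximating Hedge Connectivity

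In this section, we reduce satisfiability to approximate hedge connectivity. We use the hypotheses of Impagliazzo and Paturi [10] in their forms for bounded-error randomized algorithms. Let $\nu$ denote the number of variables of a formula. *Randomized ETH* states that, for some $\delta>0$, 3-SAT has no $2^{\delta\nu}\,\mathrm{poly}(\nu)$-time algorithm. *Randomized SETH* states that for every $\delta>0$, there is a clause width for which CNF-SAT has no $2^{(1-\delta)\nu}\,\mathrm{poly}(\nu)$-time algorithm.

The construction imitates the worst case of Section 2. There are $t$ groups of $2^r$ hedges on roughly $2^t$ vertices. A cut can avoid at most one hedge in each group, so the avoided hedges spell a word of up to $rt$ bits. The graph checks that this word encodes a satisfying assignment. To obtain a gap, the check must work even if a constant fraction of the groups contribute nothing.

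**4.1 The Construction.** Fix an integer $r\ge1$ and a rational $\gamma\in(0,1/2)$. Let $h$ be the binary entropy function, and put
$$\lambda=r(1-h(\gamma)).$$
Let $F$ be a CNF formula with $\nu\ge1$ variables and no empty clause. Put $d=\lceil\nu/r\rceil$ and $t=\lceil d/(1-h(\gamma))\rceil$, so that $t=\nu/\lambda+O(1)$. After adding unused variables, we regard an assignment as a matrix $X\in\mathbb F_2^{r\times d}$.

We need the following form of the Gilbert–Varshamov bound.

**Fact 4.1.** *In $2^t\,\mathrm{poly}(t)$ time, one can find $g_1,\dots,g_t\in\mathbb F_2^d$ such that $\{g_i:i\in I\}$ spans $\mathbb F_2^d$ whenever $|I|\ge(1-\gamma)t$.*

*Proof.* We grow a subspace of $\mathbb F_2^t$ whose nonzero words all have weight greater than $\gamma t$. When its dimension is $j<d$, at most $2^{j+h(\gamma)t}<2^t$ words lie within distance $\gamma t$ of it. Breadth-first search in the hypercube finds a word that is farther away, and we add this word to the basis.

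Let $g_1,\dots,g_t$ be the columns of the resulting $d\times t$ matrix. If a nonzero vector were orthogonal to at least $(1-\gamma)t$ columns, it would give a nonzero word of weight at most $\gamma t$. ∎

For $v\in\{0,1\}^t$, define $\pi(v)=\sum_iv_ig_i\in\mathbb F_2^d$. Let $\mathbf 1_i$ be the $i$th unit vector of $\{0,1\}^t$. The unweighted hedge graph $G_F$ is defined as follows.

**Vertices.** There is a *hub* layer, and one layer for each occurrence of a literal in $F$. The *parent* of the layer of the first literal in a clause is the hub. The parent of the layer of any later literal is the layer of the preceding literal in its clause.

The vertices are a *root* and all triples $(p,v,z)$, where $p$ is a layer, $v\in\{0,1\}^t$, and the *counter* $z$ lies in $\{0,\dots,t\}^r$. By convention, a triple whose counter $z\in\mathbb Z^r$ lies outside this box denotes the root.

**Hedges.** There is a hedge $(i,a)$ for each $i\in\{1,\dots,t\}$ and $a\in\{0,1\}^r$. We specify it by a set of edges, whose non-singleton connected components are the components of the hedge. It has the *shift edges*
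$$\big\{(p,v,z),\ (p,\,v+\mathbf 1_i,\,z+a)\big\}$$
for all $p$, all $v$ with $v_i=0$, and all $z\in\mathbb Z^r$. Loops at the root are ignored. In addition, every hedge has its own copy of the following *common edges*.

1. If $\pi(v)=0$ and $z\not\equiv0\pmod 2$, then $(p,v,z)$ is joined to the root.
2. Let $p$ be the layer of a literal on the variable $X_{\alpha\beta}$, and let $\pi(v)$ be the $\beta$th unit vector of $\mathbb F_2^d$. If giving this variable the value $z_\alpha\bmod2$ makes the literal false, then $(p,v,z)$ is joined to $(\mathrm{parent}(p),v,z)$. Otherwise it is joined to the root.
3. If $p$ is the layer of the last literal of a clause, then every $(p,v,z)$ is joined to the root.

The graph has $2^rt$ hedges. For fixed $r$ and $\gamma$, its size and its construction time are $2^{\nu/\lambda}\,\mathrm{poly}(\nu+|F|)$, where $|F|$ is the length of the formula.

**4.2 The Analysis.** We treat satisfiable and unsatisfiable formulas in turn.

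**Lemma 4.1.** *If $F$ is satisfiable, then $G_F$ has a cut of value at most $(2^r-1)t$.*

*Proof.* Let $X$ satisfy $F$. Choose $a_i\in\{0,1\}^r$ with $a_i\equiv Xg_i\pmod2$, and let $\phi(v)=\sum_iv_ia_i$, summed over the integers. Then $\phi(v)$ lies in the box, and $\phi(v)\equiv X\pi(v)\pmod2$.

Let $P$ consist of the hub and of every layer whose literal is false under $X$, along with all earlier literals of its clause. Define
$$S=\{(p,v,\phi(v)):p\in P,\ v\in\{0,1\}^t\}.$$
This set is nonempty and omits the root. We show that none of the $t$ hedges $(i,a_i)$ crosses it.

Their shift edges do not cross $S$, because $\phi(v+\mathbf 1_i)=\phi(v)+a_i$ when $v_i=0$. No edge of type 1 meets $S$, because $\pi(v)=0$ implies $\phi(v)\equiv0\pmod 2$. No edge of type 3 meets $S$, because every clause has a true literal.

An edge of type 2 defined at $(p,v,z)$ can meet $S$ only if $z=\phi(v)$. In that case $z_\alpha\equiv X_{\alpha\beta}\pmod2$. If the literal is true under $X$, then $p\notin P$ and the other end is the root, so neither end is in $S$. If the literal is false, then $p\in P$ exactly when $\mathrm{parent}(p)\in P$, so both ends are on the same side. ∎

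**Lemma 4.2.** *If $F$ is unsatisfiable, then every cut of $G_F$ has value greater than $(2^r-1+\gamma)t$.*

*Proof.* It suffices to show that every set $A$ of at least $(1-\gamma)t$ hedges connects all vertices to the root. Such a set is nonempty, so it contains the common edges. There are two cases.

**Case 1: $A$ contains $(i,a)$ and $(i,a')$ with $a\ne a'$.** If $v_i=0$, two shifts connect $(p,v,z)$ to $(p,v,z+a-a')$. Repeating this takes the counter out of the box, which means that we reach the root. If $v_i=1$, one shift leads to a triple with $v_i=0$.

**Case 2: $A$ contains at most one hedge for each $i$.** Write $A=\{(i,a_i):i\in I\}$. By Fact 4.1, there is a set $B\subseteq I$ such that $(g_i)_{i\in B}$ is a basis of $\mathbb F_2^d$. Let $X$ be the assignment with $Xg_i\equiv a_i\pmod 2$ for all $i\in B$.

Fix any $v^0\in\{0,1\}^t$ and any counter $z^0$. Let $Q$ be the set of pairs
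$$\Big(v,\ z^0+\sum_{i\in B}(v_i-v^0_i)\,a_i\Big),$$
where $v$ agrees with $v^0$ outside $B$. For each layer $p$, the set $Q_p=\{(p,v,z):(v,z)\in Q\}$ is connected by shift edges of $A$, and it contains $(p,v^0,z^0)$. We show that every $Q_p$ is connected to the root. This is immediate if a counter in $Q$ lies outside the box, so assume that none does.

As $(v,z)$ ranges over $Q$, the vector $\pi(v)$ takes every value in $\mathbb F_2^d$. Moreover, $(z+X\pi(v))\bmod2$ has a constant value $y$ on $Q$, by the definition of $X$.

If $y\ne0$, the pair with $\pi(v)=0$ has $z\not\equiv0\pmod 2$. An edge of type 1 then joins each $Q_p$ to the root.

If $y=0$, then $z\equiv X\pi(v)\pmod 2$ throughout $Q$. Consider a layer $p$ whose literal is on $X_{\alpha\beta}$, and the pair in $Q$ for which $\pi(v)$ is the $\beta$th unit vector. This pair has $z_\alpha\equiv X_{\alpha\beta}\pmod 2$. So an edge of type 2 joins $Q_p$ to $Q_{\mathrm{parent}(p)}$ if the literal is false under $X$, and to the root if it is true. Following parents, we see that each $Q_p$ is connected to the root or to $Q_{\mathrm{hub}}$.

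Since $F$ is unsatisfiable, all literals of some clause are false under $X$. The layers of this clause connect $Q_{\mathrm{hub}}$ to the layer of its last literal, and an edge of type 3 leads from there to the root. ∎

The two lemmas give the reduction.

**Lemma 4.3.** *Let $0<\epsilon\le\gamma/(2^r-1)$ and $\mu\ge1$. Suppose that a $(1+\epsilon)$-minimum cut of an unweighted hedge graph can be found with bounded error in $O(M^\mu)$ time. Then CNF-SAT can be decided with bounded error in $2^{\mu\nu/\lambda}\,\mathrm{poly}(\nu+|F|)$ time.*

*Proof.* Run the algorithm on $G_F$, and accept if the cut it returns has value at most $(2^r-1+\gamma)t$. This threshold is at least $(1+\epsilon)(2^r-1)t$. So Lemmas 4.1 and 4.2 show that the answer is correct whenever the algorithm succeeds. ∎

**Theorem 4.1.** *The following hold for randomized algorithms on unweighted hedge graphs.*

*(a) Assume randomized SETH. Fix $\epsilon\in(0,2^{-11}]$ and let $\ell=\log_2(1/\epsilon)$. No algorithm finds a $(1+\epsilon)$-minimum cut in $O(M^{\ell-2\log_2\ell-3})$ time.*

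*(b) Assume randomized ETH. No approximation scheme runs in $f(\epsilon)M^{o(\log(1/\epsilon))}$ time, for any function $f$. No exact algorithm runs in $2^{o(k)}M^{O(1)}$ time.*

*Proof.* For (a), let $\mu=\ell-2\log_2\ell-3$, which is at least 1 since $\ell\ge11$. Take $r=\lfloor\ell-\log_2\ell\rfloor$ and $\gamma=1/\ell$. Then $\gamma/(2^r-1)>2^{-\ell}=\epsilon$. Since $h(1/\ell)\le(\log_2\ell+1.45)/\ell$ and $r\le\ell$, we have
$$\lambda\ge r-\log_2\ell-1.45>\ell-2\log_2\ell-2.45>\mu .$$
Both conclusions are strict, so they survive replacing $\gamma$ by a nearby rational. The ratio $\mu/\lambda$ is less than 1 and does not depend on the clause width. Lemma 4.3 would therefore refute randomized SETH.

For (b), take $\gamma=1/4$ and $\epsilon=\gamma/(2^r-1)$. Then $\lambda>r/6$ and $\log_2(1/\epsilon)<r+2$. A scheme as in the statement has exponent $\mu=o(r)$. By Lemma 4.3, a large enough constant $r$ would then solve 3-SAT in $2^{\delta\nu}\,\mathrm{poly}(\nu)$ time, for any given $\delta>0$.

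Finally, for each fixed $r$, the graph $G_F$ has $k\le2^rt=O(\nu)$. An exact algorithm with running time $2^{o(k)}M^\mu$, for a constant $\mu\ge1$, would solve 3-SAT in $2^{\mu\nu/\lambda+o(\nu)}$ time. Taking $r$ large again refutes randomized ETH. ∎

We remark that $r=2$ and $\gamma=1/10$ give $\lambda>1.06$. So under randomized SETH, a $31/30$-approximation cannot be found in $O(M^{1.06})$ time, whereas a 2-approximation takes near-linear time by Theorem 3.1. We do not know the best ratio achievable in near-linear time.
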